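\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tJ}{\tilde{\mathbf{J}}}
\newcommand{\Jub}{J_{\mathrm{ub}}^{\lambda}}

\title{Data-Driven MPC with Non-Expert Demonstrations:
A Short Proof of the Policy Evaluation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the policy evaluation inequality of Pan,
Castellano and Mallada. It bounds the discounted cost of a lookup policy,
built from finite-horizon Model Predictive Control (MPC) solutions, by a
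Lipschitz envelope of the stored values. The setting is theirs:
deterministic Lipschitz dynamics on a compact invariant set, with
Lipschitz constant below the inverse discount factor; nonnegative
Lipschitz stage costs; a terminal cost between zero and the optimal value;
relative bounds on the first stage cost and on the value of the terminal
state; data closed under successors; and a large enough horizon and
envelope slope. We extend an MPC plan by an optimal tail, bound the cost
of this one trajectory from both sides, and then sum a one-step inequality
along the closed loop. The proof needs neither their value decay
assumption nor Bellman operators, and it works under a weaker horizon
condition. An example shows that this condition can be necessary for the
underlying relaxed Bellman inequality.
\end{abstract}

\section{INTRODUCTION}
Model Predictive Control (MPC) chooses each input by solving an optimal
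control problem over a finite horizon \cite{mayne}. When the time available
for that computation is short, it is attractive to solve many instances in
advance and to act on the stored answers. One then has to account for two
errors: the stored solutions look only finitely far ahead, and they were
computed at states other than the current one.

There are several ways to turn offline solutions into a controller.
Explicit MPC represents the exact feedback law of a constrained
linear-quadratic problem \cite{bemporad}, and learned approximations of
nonlinear MPC can be validated statistically \cite{hertneck}. Castellano
et al.\ \cite{crmm,cpm} instead look up the stored input whose value, plus
a multiple of the distance to its state, is smallest. For data from the
full-length problem, called \emph{expert demonstrations}, they show that
this smallest score bounds the cost of the policy. Related Lipschitz
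envelopes are used for off-policy evaluation in \cite{tang}.

Pan, Castellano and Mallada \cite[Theorem~1]{pcm} extend the bound to
\emph{non-expert demonstrations}, generated with a finite horizon $N$.
Their theorem answers two questions.
\begin{enumerate}
\item For which $N$ does the MPC value satisfy a relaxed Bellman
inequality with a prescribed coefficient $\delta$?
\item How does this inequality bound the cost of the lookup policy?
\end{enumerate}

Their proof is the only one we know of. For the first question it makes
three comparisons. Two of them, one relying on a decay assumption, give a
multiplicative estimate between the finite- and infinite-horizon values.
The third shifts the plan and appends an input. The estimates are then
combined, and the horizon is found from a quadratic inequality. For the
second question, the proof verifies a Bellman inequality for the envelope
and invokes the monotonicity and fixed point of the Bellman operator.

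We show that one comparison is enough for the first question. Let $Q$ be
the cost of following the MPC plan and acting optimally afterwards. The
truncation error is a small fraction of $Q$ \emph{itself}, so it can be
absorbed, and $Q$ then lies between the two sides of the desired
inequality. Our contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem~1]{pcm} in full from the definitions, using
a subset of its assumptions. In particular, the decay assumption is
dropped.
\item The proof gives a weaker horizon condition. For every discount
factor and horizon, there is an instance on which it is equivalent to the
relaxed Bellman inequality.
\item For completeness, we deduce the relative error and sample bounds of
\cite[Theorem~2]{pcm}, under its coverage condition and with a Lipschitz
MPC value.
\end{enumerate}

The ingredients have precedents. Summing a relaxed Bellman inequality
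along the closed loop is the method of Gr\"une and Rantzer \cite{gr}; see
\cite{moldenhauer} for a recent discounted version. Bounding the
truncation error by the cost left at the end of the plan is also familiar
\cite{granzotto,granzotto2}, and $Q$ occurs as an intermediate quantity in
\cite[Appendix~III]{pcm}. The comparison with a stored successor in Step~2
below is that of \cite{crmm,cpm,pcm}, which we only streamline. Our main
simplification is Step~1.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:policy}
defines the policy and contains the proof. Section~\ref{sec:example} gives
the example.

\section{Preliminaries}\label{sec:prelim}
\subsection{Infinite-horizon optimal control problem}
Let $\X\subset\mathbb{R}^{n}$ and $\U\subset\mathbb{R}^{m}$ be nonempty
compact sets, let $\|\cdot\|$ be a norm on $\mathbb{R}^n$, and let
$\gamma\in(0,1)$. Trajectories obey $\bx_{t+1}=f(\bx_t,\bu_t)$ with
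$\bu_t\in\U$. For a stage cost $l:\X\times\U\to\mathbb{R}$, the optimal
value is
\begin{equation}\label{eq:J}
J(\bx_0)=\min_{\bu_0,\bu_1,\dots}\ \sum_{t=0}^{\infty}\gamma^t
l(\bx_t,\bu_t).
\end{equation}
As in \cite{pcm}, the minima in \eqref{eq:J}, \eqref{eq:JN} and
\eqref{eq:W} are taken to be attained.

\begin{assumption}[Invariance and non-negative cost]\label{a:inv}
$f(\X\times\U)\subseteq\X$ and $l\ge0$.
\end{assumption}

\begin{assumption}[Lipschitz continuity in the state]\label{a:lip}
For all $\bx,\bx'\in\X$ and $\bu\in\U$,
\begin{align*}
\|f(\bx,\bu)-f(\bx',\bu)\|&\le L_f\|\bx-\bx'\|,\\
|l(\bx,\bu)-l(\bx',\bu)|&\le L_l\|\bx-\bx'\|.
\end{align*}
\end{assumption}

A constant input has bounded stage costs on $\X$, so $J$ is finite.

\subsection{Goal of the paper}
For a policy $\pi:\X\to\U$, let $J_\pi(\bx_0)$ be the sum in \eqref{eq:J}
when $\bu_t=\pi(\bx_t)$. We want an upper bound on $J_\pi$ that can be
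read from the data. Given $\mu,\eta>0$, such a bound can be used to certify
\begin{equation}\label{eq:rel}
\sup_{\bx\in\X}\frac{J_\pi(\bx)-J(\bx)}{J(\bx)+\eta}\le\mu .
\end{equation}

\subsection{Non-expert demonstrations}
Fix an integer $N\ge1$ and a terminal cost $F$. The MPC value is
\begin{equation}\label{eq:JN}
J_N(\bx_0)=\min_{\bu_0,\dots,\bu_{N-1}}\ \sum_{t=0}^{N-1}\gamma^t
l(\bx_t,\bu_t)+\gamma^NF(\bx_N).
\end{equation}
For each $\bx\in\X$, fix a minimizer and call it the \emph{plan} at $\bx$.
Its first input is $\bu_0^F(\bx)$ and its last state is $\bx_N^F(\bx)$.

\begin{assumption}[Terminal and stage-cost bounds]\label{a:cost}
We have $0\le F\le J$, and there are $v,C>0$ such that, for all
$\bx\in\X$,
\begin{align}
l(\bx,\bu_0^F(\bx))&\ge vJ_N(\bx),\label{eq:v}\\
J(\bx_N^F(\bx))&\le CJ(\bx).\label{eq:C}
\end{align}
\end{assumption}

We use one standard fact, which is also \cite[Lemma~1]{pcm}.

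\begin{lem}[Value lower approximation]\label{lem:lower}
Under Assumptions \ref{a:inv}--\ref{a:cost}, $0\le J_N\le J$.
\end{lem}
\begin{proof}
All terms of \eqref{eq:JN} are nonnegative. On a trajectory optimal for
\eqref{eq:J}, the terms with $t\ge N$ sum to at least
$\gamma^NJ(\bx_N)\ge\gamma^NF(\bx_N)$. So its first $N$ inputs cost at
most $J(\bx_0)$ in \eqref{eq:JN}.
\end{proof}

\section{Data-driven Policy}\label{sec:policy}
\subsection{Non-expert nonparametric policy}
The data are a nonempty family
$\D=\{(\tilde\bx_i,\tilde\bu_i,\tJ_i)\}_i$ with $\tilde\bx_i\in\X$,
$\tilde\bu_i=\bu_0^F(\tilde\bx_i)$ and $\tJ_i=J_N(\tilde\bx_i)$.

\begin{assumption}[Dataset consistency]\label{a:data}
Every index $i$ has a successor $j$, meaning that
$\tilde\bx_j=f(\tilde\bx_i,\tilde\bu_i)$.
\end{assumption}

This holds when $\D$ is a union of closed-loop MPC trajectories.

\begin{dfn}[Policy and envelope \cite{cpm,pcm}]\label{def:policy}
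For $\lambda>0$ and $\delta\in(0,1)$, put
\begin{equation}\label{eq:W}
W(\bx)=\min_i\big\{\tJ_i+\lambda\|\bx-\tilde\bx_i\|\big\}
\end{equation}
and $\Jub=\delta^{-1}W$. The policy is $\pi_\D(\bx)=\tilde\bu_i$, where
$i$ is any minimizer in \eqref{eq:W}.
\end{dfn}

\subsection{Policy evaluation bound}
We can now state and prove the main theorem.

\begin{thm}[Policy evaluation inequality]\label{thm:main}
Let Assumptions \ref{a:inv}--\ref{a:data} hold. Fix $\delta\in(0,1)$, put
$a=v(1-\delta)$, and suppose that
\begin{equation}\label{eq:hor}
C\gamma^N\le\frac{a}{1+a}.
\end{equation}
Then, for every $\bx\in\X$ and $\bu=\bu_0^F(\bx)$, the $\delta$-Bellman
inequality holds:
\begin{equation}\label{eq:bell}
\delta\,l(\bx,\bu)+\gamma J_N(f(\bx,\bu))\le J_N(\bx).
\end{equation}
If also $\gamma L_f<1$ and $\lambda>0$ satisfies
\begin{equation}\label{eq:lam}
\lambda\ge\frac{\delta L_l}{1-\gamma L_f},
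\end{equation}
then $J_{\pi_\D}(\bx)\le\Jub(\bx)$ for every $\bx\in\X$.

In particular, these conclusions hold under the conditions of
\cite[Theorem~1]{pcm}. There, \eqref{eq:lam} is replaced by
$\lambda\ge\delta\kappa L_J/(1-\gamma L_f)$ for constants with
$L_l\le\kappa L_J$, and \eqref{eq:hor} is replaced by
\begin{equation}\label{eq:old}
N\ge\max\left\{\frac{\log z_0}{\log\gamma},\
\frac{\log(2(1+C))}{\log(1/\gamma)}\right\},
\end{equation}
where
$z_0=-\frac{1}{4(1+C)}+\frac12\sqrt{\frac{1}{4(1+C)^2}+\frac{2a}{C(1+C)}}$.
\end{thm}

\begin{proof}
\textbf{Step 1. The $\delta$-Bellman inequality.}
Starting at $\bx_0$, follow the plan for $N$ steps, and then follow an
optimal trajectory of \eqref{eq:J} from $\bx_N$. The total cost is the
finite number
\[
Q=\sum_{t=0}^{N-1}\gamma^tl(\bx_t,\bu_t)+\gamma^NJ(\bx_N).
\]
The sum over $t$ is at most $J_N(\bx_0)$, because $F\ge0$. Also
$J(\bx_N)\le CJ(\bx_0)\le CQ$, by \eqref{eq:C} and the definition of $J$.
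Thus \eqref{eq:hor} gives
\[
Q\le J_N(\bx_0)+\frac{a}{1+a}\,Q,
\quad\text{that is,}\quad Q\le(1+a)J_N(\bx_0).
\]
Viewed from $\bx_1$, the rest of the trajectory costs at least
$J(\bx_1)\ge J_N(\bx_1)$. Therefore, using \eqref{eq:v} in the last line,
\begin{align*}
l(\bx_0,\bu_0)+\gamma J_N(\bx_1)\le Q&\le J_N(\bx_0)+aJ_N(\bx_0)\\
&\le J_N(\bx_0)+(1-\delta)\,l(\bx_0,\bu_0).
\end{align*}
This is \eqref{eq:bell}.

\medskip\noindent
\textbf{Step 2. Summation along the closed loop.}
Let the policy select $i$ at $\bx$, let $j$ be a successor of $i$, and put
$r=\|\bx-\tilde\bx_i\|$. The next state $\bx^+=f(\bx,\tilde\bu_i)$ is
within $L_fr$ of $\tilde\bx_j$, so $W(\bx^+)\le\tJ_j+\lambda L_fr$. Hence
\begin{align*}
&\delta\,l(\bx,\tilde\bu_i)+\gamma W(\bx^+)\\
&\quad\le\big[\delta\,l(\tilde\bx_i,\tilde\bu_i)+\gamma\tJ_j\big]
+\big[\delta L_l+\gamma\lambda L_f\big]r\\
&\quad\le\tJ_i+\lambda r=W(\bx),
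\end{align*}
by \eqref{eq:bell} for the first bracket and \eqref{eq:lam} for the
second. Apply this at the states $\bx_t$ of the closed loop, multiply by
$\gamma^t$, and add. Since $W\ge0$,
\[
\delta\sum_{t=0}^{T-1}\gamma^tl(\bx_t,\pi_\D(\bx_t))
\le W(\bx_0)-\gamma^TW(\bx_T)\le W(\bx_0).
\]
Letting $T\to\infty$ gives $J_{\pi_\D}\le\Jub$.

\medskip\noindent
\textbf{Step 3. The conditions of \cite{pcm}.}
Their condition on $\lambda$ implies \eqref{eq:lam} at once. The number
$z_0$ is the positive root of $Cz(1+2(1+C)z)=a$. So, with
$\varepsilon=C\gamma^N$, condition \eqref{eq:old} implies
$\varepsilon(1+2\varepsilon)\le a$ and $\varepsilon\le\frac12$. Then
$\varepsilon/(1-\varepsilon)\le\varepsilon(1+2\varepsilon)\le a$, which is
\eqref{eq:hor}.
\end{proof}

Step~3 serves only to match the statement in \cite{pcm}. Steps 1 and 2
replace Proposition~1, Appendix~III and Lemma~2 of that paper, together
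with the proof of its Theorem~1.

\begin{rem}[Assumptions not used]
Assumptions \ref{a:inv}--\ref{a:data} are all made in \cite{pcm}, where
$0\le F\le J$ is a standing requirement. Theorem~1 of \cite{pcm} further
assumes that $J(\bx_t)\le J(\bx_0)$ on optimal trajectories, that $f$ is
Lipschitz in the input, and that $J_N$ is $L_J$-Lipschitz. None of these
was used above.
\end{rem}

\begin{rem}[Inexact lookup]
An infinite dataset need not attain the minimum in \eqref{eq:W}. Step~2
only needs the next sample to score no more at $\bx^+$ than the successor
$j$ does. A controller that remembers $j$ can always arrange this. The same
computation, with the selected score in place of $W$, bounds its cost by
$\delta^{-1}$ times its initial score.
\end{rem}

\subsection{Adaptive sampling with performance guarantees}
The envelope gives a relative error bound once the data cover $\X$. Write
$N_{\mathrm{cover}}(r,\X)$ for the least number of closed balls of radius
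$r$, centered in $\X$, that cover $\X$.

\begin{thm}[Performance guarantees {\cite[Theorem~2]{pcm}}]\label{thm:perf}
Assume the hypotheses of Theorem~\ref{thm:main}, including $\gamma L_f<1$
and \eqref{eq:lam}. Let $J_N$ be $L_J$-Lipschitz, let $\mu,\eta>0$, and let
$\delta>1/(1+\mu)$. If every $\bx\in\X$ has an index $i$ with
\begin{equation}\label{eq:cover}
\|\bx-\tilde\bx_i\|\le
\frac{(1+\mu-\delta^{-1})\tJ_i+\mu\eta}{\delta^{-1}\lambda+(1+\mu)L_J},
\end{equation}
then $\pi_\D$ satisfies \eqref{eq:rel}. This coverage can be achieved with
$N_{\mathrm{cover}}(r_*,\X)$ MPC trajectories, where
\[
r_*=\frac{\mu\eta}{\delta^{-1}\lambda+(1+\mu)L_J}.
\]
If $\X$ is a box with nonempty interior, the adaptive sampler described
below achieves it with $\mathcal{O}(N_{\mathrm{cover}}(r_*,\X))$
trajectories. The implied constant depends only on $\X$ and the norm.
\end{thm}

The sampler is Algorithm~1 of \cite{pcm}. It begins with the single cell
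$\X$. For each cell, it stores the MPC trajectory from the center. It
accepts the cell if that center satisfies \eqref{eq:cover} for all points
of the cell, and otherwise splits it into $3^n$ cells by trisecting each
side. Theorem~\ref{thm:perf} is proved in the Appendix.

\section{A tight example}\label{sec:example}
Step~1 is short, but its estimate cannot be improved in general. Fix any
$\gamma\in(0,1)$ and $N\ge1$. Take $\X=\{0,1,\dots,N+1\}\subset\mathbb{R}$,
a single input, $F=0$, and
\[
f(x,u)=\max\{x-1,0\},\qquad l(x,u)=\min\{x,1\}.
\]
With $S_k=\sum_{t<k}\gamma^t$, we have $J(x)=S_x$ and
$J_N(x)=S_{\min\{x,N\}}$. The plan ends at $1$ if $x=N+1$, and at $0$
otherwise. So Assumptions \ref{a:inv}--\ref{a:cost} hold with
$L_f=L_l=1$, $v=1/S_N$ and $C=1/S_{N+1}$. The decay assumption of
\cite{pcm} holds too.

Since $S_{N+1}=S_N+\gamma^N$, condition \eqref{eq:hor} reads
$\gamma^N\le aS_N=1-\delta$. At $x=N+1$, inequality \eqref{eq:bell} reads
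$\delta+\gamma S_N\le S_N$, which is again $\gamma^N\le1-\delta$. On this
instance, therefore, \eqref{eq:hor} is necessary as well as sufficient for
\eqref{eq:bell}. We do not claim that it is necessary for
$J_{\pi_\D}\le\Jub$.

\section{Conclusion}
The policy evaluation inequality for non-expert demonstrations follows
from a two-sided bound on the cost of one trajectory and a telescoping
sum. The argument removes the decay assumption and weakens the horizon
condition. It still relies on deterministic dynamics, an invariant state
set and $\gamma L_f<1$, and the number of trajectories in
Theorem~\ref{thm:perf} is still governed by a covering number.

\begin{thebibliography}{11}
\bibitem{mayne} D.~Q. Mayne, ``Model predictive control: Recent
developments and future promise,'' \emph{Automatica}, vol.~50, no.~12,
pp.~2967--2986, 2014.
\bibitem{bemporad} A.~Bemporad, M.~Morari, V.~Dua, and E.~N.
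Pistikopoulos, ``The explicit linear quadratic regulator for constrained
systems,'' \emph{Automatica}, vol.~38, no.~1, pp.~3--20, 2002.
\bibitem{hertneck} M.~Hertneck, J.~K\"ohler, S.~Trimpe, and F.~Allg\"ower,
``Learning an approximate model predictive controller with guarantees,''
\emph{IEEE Control Systems Letters}, vol.~2, no.~3, pp.~543--548, 2018.
\bibitem{crmm} A.~Castellano, S.~Rezaei, J.~Markowitz, and E.~Mallada,
``Nonparametric policy improvement in continuous action spaces via expert
demonstrations,'' in \emph{Reinforcement Learning Conference},
pp.~1158--1179, 2025.
\bibitem{cpm} A.~Castellano, S.~Pan, and E.~Mallada, ``Data-driven
acceleration of MPC with guarantees,'' arXiv:2511.13588, 2025.
\bibitem{tang} Z.~Tang, Y.~Feng, N.~Zhang, J.~Peng, and Q.~Liu,
``Off-policy interval estimation with Lipschitz value iteration,''
arXiv:2010.15392, 2020.
\bibitem{pcm} S.~Pan, A.~Castellano, and E.~Mallada, ``Data-driven MPC
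with adaptively sampled non-expert demonstrations: Performance guarantees
and sample complexity,'' arXiv:2609.22828, 2026.
\bibitem{gr} L.~Gr\"une and A.~Rantzer, ``On the infinite horizon
performance of receding horizon controllers,'' \emph{IEEE Transactions on
Automatic Control}, vol.~53, no.~9, pp.~2100--2111, 2008.
\bibitem{moldenhauer} R.~H. Moldenhauer, K.~Worthmann, R.~Postoyan,
D.~Ne\v{s}i\'c, and M.~Granzotto, ``Discounted MPC and infinite-horizon
optimal control under plant-model mismatch: Stability and suboptimality,''
arXiv:2604.08521, 2026.
\bibitem{granzotto} M.~Granzotto, R.~Postoyan, L.~Bu\c{s}oniu,
D.~Ne\v{s}i\'c, and J.~Daafouz, ``Finite-horizon discounted optimal
control: Stability and performance,'' \emph{IEEE Transactions on Automatic
Control}, vol.~66, no.~2, pp.~550--565, 2021.
\bibitem{granzotto2} M.~Granzotto, R.~Postoyan, D.~Ne\v{s}i\'c,
L.~Bu\c{s}oniu, and J.~Daafouz, ``When to stop value iteration: Stability
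and near-optimality versus computation,'' arXiv:2011.10167, 2020.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:perf}}
\noindent\textbf{Part 1. Relative error.}
This is the calculation of \cite[Appendix~IV]{pcm}. Choose $i$ as in
\eqref{eq:cover} and put $r=\|\bx-\tilde\bx_i\|$. Then
\begin{align*}
J_{\pi_\D}(\bx)&\le\delta^{-1}(\tJ_i+\lambda r)\\
&\le(1+\mu)(\tJ_i-L_Jr)+\mu\eta\\
&\le(1+\mu)J(\bx)+\mu\eta .
\end{align*}
The first line is Theorem~\ref{thm:main}, and the second is
\eqref{eq:cover} rearranged. The third uses
$\tJ_i-L_Jr\le J_N(\bx)\le J(\bx)$. This proves \eqref{eq:rel}.

\medskip\noindent\textbf{Part 2. Number of trajectories.}
Since $\tJ_i\ge0$ and $1+\mu>\delta^{-1}$, the right side of
\eqref{eq:cover} is at least $r_*$. It therefore suffices to start one
trajectory at each center of an $r_*$-cover.

Now let $\X$ be a box, and let $R$ be the largest distance from its center
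to one of its points. A cell produced by $k$ splittings lies within
$3^{-k}R$ of its own center, so it is accepted if $3^{-k}R\le r_*$. Let
$K\ge0$ be the first $k$ with this property. If $K=0$, one trajectory is
stored. Otherwise $3^K<3R/r_*$, and the number of cells examined is at most
\[
\sum_{k=0}^{K}3^{nk}\le\tfrac32\,3^{nK}\le\tfrac32\,(3R/r_*)^n .
\]
If $B$ is the unit ball of the norm, then comparing volumes gives
$r_*^{-n}\le N_{\mathrm{cover}}(r_*,\X)\operatorname{vol}(B)/
\operatorname{vol}(\X)$, and the stated bound follows. The accepted cells
cover $\X$, so \eqref{eq:cover} holds on termination.\hfill$\square$

\end{document}
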